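\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Simplifying the analysis of SGD with adaptive batch sizes\\
through one descent inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mini-batch stochastic gradient descent (SGD) can keep a constant step size if
its batches grow as the model improves. Sievert and Shah make the batch size
inversely proportional to the excess loss or to the squared gradient norm. With
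three separate arguments, they obtain the rates of gradient descent for
Polyak--{\L}ojasiewicz (PL), convex and general smooth functions. We derive all
three rates from one lemma with a two-line proof, an instance of the classical
pseudogradient argument. The three step sizes become one formula, and the convex
constant improves. The same lemma bounds the expected number of gradient
computations, and removes a logarithmic factor from that number for PL
functions.
\end{abstract}

\section{Introduction}

Training a model often means minimizing an average
$F(w)=\frac1n\sum_{i=1}^n f_i(w)$ of differentiable losses on $\R^d$. Starting
from a fixed $w_0$, mini-batch SGD with step size $\gamma$ performs the updates
\begin{equation}\label{eq:sgd}
  w_{k+1}=w_k-\gamma g_k,\qquad
  g_k=\frac1{B_k}\sum_{s=1}^{B_k}\nabla f_{i_s}(w_k),
\end{equation}
with fresh, independent, uniform indices $i_s$ at every update. The batch size
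$B_k$ sets both the cost of an update and its noise.

\citet{sievert} choose $B_k$ inversely proportional to the current error. Their
main result is that \eqref{eq:sgd} then needs the same order of model updates as
gradient descent. They state it for PL functions (their Theorem~1), convex
functions (Theorem~2) and smooth functions (Theorem~4), and then count gradient
computations in three corollaries.

\subsection{Contributions}

Does each function class need its own analysis? The three step sizes look
unrelated. However, each is what one gets by asking that the second-order term
in the expansion of a potential use up at most half of the first-order decrease.
Starting from that observation, this paper does the following:
\begin{itemize}
\item Proves all three rates from one two-line lemma. No step size is
  optimized, and no inequality is imported from another convergence proof.
\item Recovers the PL theorem with its exact constants, and the convex theorem
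  with a smaller constant. Only the variance of the gradients has to be bounded,
  rather than their second moment.
\item Counts gradient computations without a lower bound on the loss. For PL
  functions the expected count is $\bigO{1/\eps}$, in place of
  $\bigO{\log(1/\eps)/\eps}$.
\end{itemize}

The simplification is of the three-part result as a whole. For the PL or the
smooth case taken alone, our proof is shorter than that of Sievert and Shah, but
it only ties the known strong growth argument. Section~\ref{sec:compare} gives
the comparison. Some of their printed statements outside the PL theorem need
correction. We note each change where it occurs, and Appendix~\ref{app:counter}
gives counterexamples to the printed versions.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the
results, numbered as in \citet{sievert}. Appendix~\ref{app:conv} is the complete
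proof of the three rates.

\section{Related work}

\paragraph{Potential functions}
The method used here goes back to \citet{polyak73}; see also
\citet[Sec.~2.2]{polyak87}. They expand a smooth potential along a random step,
and bound the second moment of the step in terms of the expected first-order
decrease. Our key lemma is a special case of their scheme. What we add is a
single normalization under which it yields each theorem of Sievert and Shah at
the required step size. Pairing the distance to a minimizer with cocoercivity,
as we do for convex functions, is also standard \citep[Sec.~2.1]{nesterov}.

\paragraph{Growth conditions}
The strong growth condition $\E\norm{g_k}^2\le\rho\norm{\nabla F(w_k)}^2$ gives
SGD the rates of gradient descent \citep{schmidt,vaswani}. \citet{khaled} treat
a more general second-moment bound. \citet{wojtowytsch} proves linear
convergence for PL functions when the variance is at most a multiple of the
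excess loss. \citet{kassing} sharpen that rate asymptotically for $C^2$
functions.

\paragraph{Increasing and adaptive batch sizes}
Earlier methods enlarge the batch on a schedule or through a variance test
\citep{friedlander,byrd,de}. \citet{ji} set it from past gradients.
\citet{jastrzebski} analyzes another rule based on past gradients, and obtains
expected sample counts of the same order as SGD. The hitting time bound
\eqref{eq:tau} below is the same standard argument as his Corollary~4. The
concave rescaling behind our Corollary~\ref{cor:pl} is the idea of the variable
drift theorem for randomized search heuristics, surveyed by \citet{lengler}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $F^\star=\inf F$ is finite, $\delta(w)=F(w)-F^\star$ and
$\delta_k=\delta(w_k)$. We write $\E_k$ for expectation given $w_0,\dots,w_k$.
Each $w_k$ takes finitely many values, so every function of it is integrable.

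\begin{defn}
A function $V$ is \emph{$\beta$-smooth} if $\nabla V$ is $\beta$-Lipschitz.
\end{defn}
Integrating the gradient of such a function along a segment gives
\begin{equation}\label{eq:smooth}
  V(w+h)\le V(w)+\inner{\nabla V(w),h}+\tfrac\beta2\norm h^2 .
\end{equation}

\begin{defn}
For $\alpha>0$, $F$ is \emph{$\alpha$-PL} if
$\norm{\nabla F(w)}^2\ge2\alpha\,\delta(w)$ for all $w$.
\end{defn}

\begin{defn}
Given $c>0$, the \emph{adaptive batch size} is
$B_k=\lceil c/p(w_k)\rceil$. The \emph{loss rule} takes $p=\delta$, and the
\emph{gradient rule} takes $p=\norm{\nabla F}^2$. If $p(w_k)=0$, then
$\nabla F(w_k)=0$ and we set $g_k=0$.
\end{defn}

\begin{defn}\label{def:M}
For a run of $T\ge1$ updates, $M$ is any constant such that
$\frac1n\sum_{i}\norm{\nabla f_i(w_k)-\nabla F(w_k)}^2\le M^2$ almost surely for
all $k<T$. We put $\lambda=M^2/c$.
\end{defn}

Sievert and Shah use $M_U^2$, the largest value of
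$\frac1n\sum_i\norm{\nabla f_i(w_k)}^2$ over $k<T$. It determines their step
size, so it has to be read as a deterministic bound. A variance is at most a
second moment, so $M=M_U$ is allowed in every theorem below.

\section{Convergence}\label{sec:main}

Table~\ref{tab:main} lists the results, together with the potential $V$ and the
constant $\mu$ that prove each of them. Section~\ref{sec:updates} treats model
updates, and Section~\ref{sec:grads} treats gradient computations.

\begin{table}[h]
\centering
\caption{Cost of reaching error $\eps$ on a $\beta$-smooth function. Error means
excess loss in the first two rows and gradient norm in the third. In every row
the step size is $\gamma=\mu/[\beta(\mu+\lambda)]$.}\label{tab:main}
\medskip
\begin{tabular}{lccccc}
\toprule
Class & $p$ & $V$ & $\mu$ & Model updates & Gradient computations\\
\midrule
$\alpha$-PL & $\delta$ & $\delta$ & $2\alpha$
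  & $\bigO{\log(1/\eps)}$ & $\bigO{1/\eps}$\\
Convex & $\delta$ & $\frac\beta2\norm{w-w^\star}^2$ & $\beta$
  & $\bigO{1/\eps}$ & $\bigO{1/\eps^2}$\\
Smooth & $\norm{\nabla F}^2$ & $\delta$ & $1$
  & $\bigO{1/\eps^2}$ & $\bigO{1/\eps^4}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Model updates}\label{sec:updates}

Gradient descent converges linearly on PL functions, and so does the loss rule.

\begin{thm}\label{thm:pl}
Let $F$ be $\beta$-smooth and $\alpha$-PL. Under the loss rule with
$\gamma=\alpha/[\beta(\alpha+M^2/(2c))]$,
\[
  \E F(w_T)-F^\star\le(1-r)^T\bigl(F(w_0)-F^\star\bigr),\qquad
  r=\frac{\alpha^2}{\beta(\alpha+M^2/(2c))}.
\]
Hence $T\ge r^{-1}\log(\delta_0/\eps)$ updates give expected excess loss at most
$\eps$.
\end{thm}

With $M=M_U$, this is exactly Theorem~1 of \citet{sievert}. The proof is in
Appendix~\ref{app:pl}. On convex functions the same rule converges like $1/T$.

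\begin{thm}\label{thm:cvx}
Let $F$ be $\beta$-smooth and convex, with a minimizer $w^\star$. Under the loss
rule with $\gamma=(\beta+M^2/c)^{-1}$, the average
$\bar w_T=\frac1T\sum_{k=1}^Tw_k$ satisfies
\[
  \E F(\bar w_T)-F^\star\le\frac rT,\qquad
  r=\Bigl(\beta+\frac{M^2}c\Bigr)\norm{w_0-w^\star}^2 .
\]
Hence $\bar w_T$ has expected excess loss at most $\eps$ once $T\ge r/\eps$.
\end{thm}

The constant of Sievert and Shah is larger by $F(w_0)-F^\star$. The step size
above is the one used in their proof. Their statement prints $(\beta+1/c)^{-1}$,
for which the bound can fail. The proof is in Appendix~\ref{app:cvx}.

\paragraph{Key Lemma}
All of our results come from the next inequality.

\begin{lemma}\label{lem:key}
Let $V\ge0$ be $\beta$-smooth, let $\mu>0$, and suppose that on all of $\R^d$
\begin{equation}\label{eq:hyp}
  \inner{\nabla V,\nabla F}\ge\max\bigl\{\norm{\nabla F}^2,\ \mu p\bigr\}.
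\end{equation}
If $\gamma=\mu/[\beta(\mu+\lambda)]$, then for every $k<T$,
\begin{equation}\label{eq:step}
  \E_kV(w_{k+1})\le V(w_k)-\tfrac{\gamma\mu}2\,p(w_k).
\end{equation}
Consequently,
\begin{equation}\label{eq:sum}
  \frac{\gamma\mu}2\sum_{k=0}^{T-1}\E\,p(w_k)+\E V(w_T)\le V(w_0).
\end{equation}
\end{lemma}

The proof opens Appendix~\ref{app:conv}. With neither convexity nor the PL
condition, the lemma applies to the gradient rule and finds a nearly stationary
point.

\begin{thm}\label{thm:smooth}
Let $F$ be $\beta$-smooth. Under the gradient rule with
$\gamma=\beta^{-1}c/(c+M^2)$,
\[
  \E\min_{0\le k<T}\norm{\nabla F(w_k)}\le\sqrt{\frac rT},\qquad
  r=2\beta\Bigl(1+\frac{M^2}c\Bigr)\bigl(F(w_0)-F^\star\bigr).
\]
Hence the left side is at most $\eps$ once $T\ge r/\eps^2$.
\end{thm}

Sievert and Shah print this without the expectation, and with the
\emph{smallest} second moment $M_L^2$ along the run in place of $M^2$. Either
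change makes the statement false. The proof is in Appendix~\ref{app:smooth}.

\subsection{Number of gradient computations}\label{sec:grads}

The method evaluates $p(w_k)$ at every update, so it can stop at the first index
$\tau$ whose error, in the sense of Table~\ref{tab:main}, is at most $\eps$. It
has then sampled $N=\sum_{k<\tau}B_k$ gradients. As in \citet{sievert},
evaluating $p$ is not counted. In this subsection Definition~\ref{def:M} is
assumed for all $k$.

\begin{cor}\label{cor:pl}
In Theorem~\ref{thm:pl}, $\Pr(\tau>T)\le(1-r)^T\delta_0/\eps$ and
$\E N\le(\delta_0+4c)/(r\eps)$.
\end{cor}

\begin{cor}\label{cor:cvx}
In Theorem~\ref{thm:cvx}, $\E\tau\le r/\eps$ and
$\E N\le\lceil c/\eps\rceil\,r/\eps$.
\end{cor}

\begin{cor}\label{cor:smooth}
In Theorem~\ref{thm:smooth}, $\E\tau\le r/\eps^2$ and
$\E N\le\lceil c/\eps^2\rceil\,r/\eps^2$.
\end{cor}

The proofs are in Appendix~\ref{app:count}. For the loss rule, Sievert and Shah
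count over a fixed horizon, and their proof needs $\delta_k\ge\eps/2$
throughout. They suggest that a tighter count would call for lower bounds on the
loss. Corollary~\ref{cor:pl} removes their logarithm without one. Their count
for smooth functions is $\bigO{\eps^{-3}}$, but Appendix~\ref{app:counter} shows
that the order $\eps^{-4}$ cannot be improved for this method.

\section{Comparison with earlier proofs}\label{sec:compare}

\paragraph{PL and smooth functions}
Sievert and Shah expand the mini-batch step separately for the two classes. For
PL functions they then check a sign condition on $\gamma$ and minimize a
quadratic in $\gamma$. The rate of \citet{wojtowytsch} is the same quadratic.
The shortest route we know in the literature is to verify strong growth, with
$\rho=1+\lambda/(2\alpha)$ or $\rho=1+\lambda$, and follow
\citet[Thms.~3 and~4]{vaswani}. For $V=\delta$, Lemma~\ref{lem:key} reduces to
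that computation.

\paragraph{Convex functions}
Without the PL condition, the variance bound $\lambda\delta_k$ does not imply
strong growth, so this case has had its own analysis. Sievert and Shah extract a
one-step inequality from the proof of \citet[Thm.~6.3]{bubeck} on stochastic
mirror descent. They tune its free parameter, sum, and absorb a shifted copy of
the sum into the other side. The weak growth theorem of \citet[Thm.~6]{vaswani}
does not recover their statement, because here it gives the step size
$1/(4\beta+2\lambda)$ and the constant $(8\beta+2\lambda)\norm{w_0-w^\star}^2$.
In our proof this second stochastic analysis disappears. It is replaced by a
deterministic check of \eqref{eq:hyp}, which is one chain of inequalities.

\section{Conclusion \& Future work}

One descent inequality, applied to two potentials, gives the step sizes, rates
and gradient counts of adaptive batch SGD for all three function classes. Like
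the original analysis, it assumes that $p(w_k)$ is known exactly. It does not
cover the rolling average that Sievert and Shah use in their experiments, and an
equally short proof for that rule would be useful.

\appendix

\section{Convergence}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Given the past, $g_k$ averages $B_k$ independent samples. So it has mean
$\nabla F(w_k)$ and variance at most $M^2/B_k\le\lambda p(w_k)$; when
$p(w_k)=0$, both are zero. Put $D=\inner{\nabla V(w_k),\nabla F(w_k)}$. By
\eqref{eq:hyp} and \eqref{eq:smooth},
\begin{align*}
  \E_k\norm{g_k}^2
    &\le\norm{\nabla F(w_k)}^2+\lambda p(w_k)
     \le\Bigl(1+\frac\lambda\mu\Bigr)D=\frac{D}{\beta\gamma},\\
  \E_kV(w_{k+1})-V(w_k)
    &\le-\gamma D+\frac{\beta\gamma^2}2\,\E_k\norm{g_k}^2
     \le-\frac\gamma2D\le-\frac{\gamma\mu}2\,p(w_k).
\end{align*}
This is \eqref{eq:step}. Taking expectations and summing over $k<T$ gives
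\eqref{eq:sum}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pl}}\label{app:pl}

\begin{proof}
Take $V=\delta$ and $\mu=2\alpha$. Then \eqref{eq:hyp} is the PL condition, and
\eqref{eq:step} reads $\E_k\delta_{k+1}\le(1-r)\delta_k$ with $r=\alpha\gamma$.
Take expectations and iterate. (If $\delta_0>0$, the case $k=0$ shows that
$1-r\ge0$. If $\delta_0=0$, the iterates never move.)
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cvx}}\label{app:cvx}

\begin{proof}
Take $V(w)=\frac\beta2\norm{w-w^\star}^2$ and $\mu=\beta$. With $u=\nabla F(w)$,
the left side of \eqref{eq:hyp} is $\beta\inner{u,w-w^\star}$. This is at least
$\beta\delta(w)$ by convexity. It is at least $\norm u^2$ because
\[
  F(w)+\Bigl\langle u,\,w^\star+\frac u\beta-w\Bigr\rangle
  \le F\Bigl(w^\star+\frac u\beta\Bigr)
  \le F^\star+\frac{\norm u^2}{2\beta}
  \le F\Bigl(w-\frac u\beta\Bigr)+\frac{\norm u^2}{2\beta}
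  \le F(w),
\]
using in turn convexity, \eqref{eq:smooth} at $w^\star$, minimality, and
\eqref{eq:smooth} at $w$. So \eqref{eq:sum} holds. By \eqref{eq:smooth} at
$w^\star$ we also have $V(w_T)\ge\delta_T\ge\frac{\gamma\beta}2\delta_T$.
Therefore $\sum_{k=0}^T\E\delta_k\le\norm{w_0-w^\star}^2/\gamma=r$, and Jensen's
inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

\begin{proof}
Take $V=\delta$ and $\mu=1$, so that \eqref{eq:hyp} is an equality. Then
\eqref{eq:sum} gives
$\sum_{k<T}\E\norm{\nabla F(w_k)}^2\le2\delta_0/\gamma=r$. Bound the minimum by
the average and apply Jensen's inequality.
\end{proof}

\section{Number of examples}\label{app:count}

Let $\eta=\eps$ for the loss rule and $\eta=\eps^2$ for the gradient rule, so
that $p(w_k)>\eta$ for all $k<\tau$. Letting $T\to\infty$ in \eqref{eq:sum}
gives
\begin{equation}\label{eq:tau}
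  \E\tau\le\frac1\eta\sum_{k\ge0}\E\,p(w_k)\le\frac{2V(w_0)}{\gamma\mu\eta}.
\end{equation}

\subsection{Proof of Corollary~\ref{cor:pl}}

\begin{proof}
The first claim is Theorem~\ref{thm:pl} with Markov's inequality. For the
second, let $\varphi(x)=x/(x+\eps)$. On $[0,\infty)$ it is increasing and
concave, with values in $[0,1)$. Its tangent line at $\delta_k$, together with
$\E_k\delta_{k+1}\le(1-r)\delta_k$, gives
\[
  \varphi(\delta_k)-\E_k\varphi(\delta_{k+1})
  \ge r\delta_k\varphi'(\delta_k)=\frac{r\eps\,\delta_k}{(\delta_k+\eps)^2}.
\]
The right side is always nonnegative, and it is at least $r\eps/(4\delta_k)$
when $\delta_k>\eps$. Taking expectations and summing gives
$\E\sum_{k<\tau}1/\delta_k\le4/(r\eps)$. Finally, $B_k\le1+c/\delta_k$, and
$\E\tau\le\delta_0/(r\eps)$ by \eqref{eq:tau}.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:cvx} and~\ref{cor:smooth}}

\begin{proof}
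In both cases the right side of \eqref{eq:tau} equals $r/\eta$, and
$N\le\lceil c/\eta\rceil\,\tau$.
\end{proof}

\section{Counterexamples}\label{app:counter}

These examples justify the corrections noted in Section~\ref{sec:main}. No proof
above depends on them. In all four, $d=1$ and $\beta=1$.

\paragraph{The printed step size in Theorem~\ref{thm:cvx}}
Let every $f_i$ equal $w^2/2$, with $w_0=0.1$, $c=0.01$ and $T=10$. The step
size $(\beta+1/c)^{-1}$ is $1/101$, and $M_U^2=0.01$. The bound printed by
Sievert and Shah is then $0.0025$. But $w_k=(100/101)^kw_0>0.09$ for $k\le10$,
so $F(\bar w_T)>0.004$.

\paragraph{The constant $M_L$ in Theorem~\ref{thm:smooth}}
Let the two losses be $f_\pm(w)=w^2/2\pm50(w-1)^2$, with $w_0=1$, $c=1/4$ and
$\gamma=1/5$. While $|w_k|\ge1/2$, we have $B_k=1$ and
$w_{k+1}=0.8w_k\mp20(w_k-1)$. So $w_1=0.8$ and $w_2=0.64\pm4$, and $|w_k|\ge2$
implies $|w_{k+1}|\ge9|w_k|$. On every run the second moment
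$w_k^2+10^4(w_k-1)^2$ has minimum $M_L^2=1$, so $\gamma$ is the printed step
size. Yet $|F'(w_k)|\ge0.8$ for all $k$, which violates the printed bound
$\sqrt{5/T}$ once $T\ge8$.

\paragraph{The expectation in Theorem~\ref{thm:smooth}}
Let $f_\pm(w)=w^2/2\pm w$, with $w_0=1$, $c=1$ and $\gamma=1/3$. The iterates
stay in $[-1,1]$, so $M_U^2=2$ and $r=3$. With probability $2^{-T}$, every batch
is the single example $f_-$. Then $F'(w_k)=w_k=1$ throughout, which exceeds
$\sqrt{r/T}$ for $T\ge4$.

\paragraph{The exponent in Corollary~\ref{cor:smooth}}
Let $a=2\eps\le1$. Let every $f_i$ equal $w^2/2$ for $|w|\le a$ and $a|w|-a^2/2$
elsewhere. Take $c=M=1$ and $w_0=a+1/a$, so that $\delta_0\le3/2$ and $r\le6$.
For any $\gamma\le1$, an update moves the iterate by at most $a$. So at least
$a^{-2}$ updates are made at gradient norm $a>\eps$, each with $B_k\ge a^{-2}$.
Hence $N\ge\eps^{-4}/16$, which exceeds the printed bound $4cr/\eps^3$ for small
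$\eps$. This order agrees with the lower bounds for SGD of \citet{drori}.

\end{document}
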